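# Narrow ReLU networks with biases learn asymptotically minimum norm interpolators in proportional dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which interpolator does gradient flow select when a ReLU network is trained with the square loss from a small initialisation? A bias towards minimum variation norm is known for orthogonal inputs, at a width exponential in the sample size $n$. We establish such a bias for Gaussian data whose dimension is a large constant multiple of $n$, at any fixed width $m\ge2$, when the neurons have bias terms. The flow converges to zero loss, and the norm of its limit is within a factor $1+O(\ln^3 n/n)$ of the minimum over networks of all widths. The learned predictor is asymptotically the minimum norm affine interpolator, which gives its exact test risk. The proof follows the whole trajectory, along which a few extreme samples push the biases up until every neuron is active on almost all the data.

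## 1 Introduction

A theory of feature learning in regression should explain why training reaches zero loss, which interpolator it returns, and how that interpolator predicts. Boursier, Pillaud-Vivien and Flammarion (2022) answered the first two questions for one-hidden layer ReLU networks on orthonormal inputs: from a vanishing initialisation, gradient flow converges to a minimum norm interpolator. They expected this bias to hold beyond orthogonal data, and they singled out correlations much larger than the initialisation scale as the main obstacle. We answer all three questions for networks with biases and Gaussian data, in dimension $d$ proportional to $n$.

**Global convergence.** Outside the lazy regime (Chizat et al., 2019) and the infinite width limit (Chizat and Bach, 2018), convergence depends on the data and can fail (Boursier and Flammarion, 2025a). Dana et al. (2025) prove it at logarithmic width for random inputs with $d\gtrsim n^2$, and ask whether $n$ can be taken of order $d$. In our setting it can, and two neurons suffice.

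**Implicit bias in regression.** Norm minimisation does not hold for all data (Vardi and Shamir, 2021; Chistikov et al., 2023). On orthonormal inputs, the theorem of Boursier et al. (2022) needs exponential width, while Town et al. (2026) obtain the minimum norm up to a constant factor at logarithmic width. Lai et al. (2026) prove an approximate minimum norm bias when $d\gtrsim n^2$, with a frozen output layer and a specially chosen initialisation. We train both layers from a random initialisation, and our approximation ratio tends to one even though $n/d$ does not tend to zero.

**Networks that behave linearly.** Univariate networks can get stuck at an affine fit (Holzmüller and Steinwart, 2022), and leaky ReLU classifiers learn linear boundaries on nearly orthogonal data (Frei et al., 2023). With more samples than dimensions, ReLU networks learn linear targets through two opposite directions (Boursier and Flammarion, 2025b; Tinaz et al., 2026). Here the network interpolates the labels exactly, even when they are pure noise, and linearity comes from the motion of the biases.

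### 1.1 Main contributions

- We prove exponential convergence to zero loss at constant width, in proportional dimension, from a polynomially small random initialisation.
- We show that the limit has asymptotically minimal variation norm, and we compute its test risk.
- We describe the trajectory. After an alignment phase it follows that of a linear network, with no intermediate saddle.

### 1.2 Notations

Products of vectors are entrywise, $\mathbf 1$ is the all-ones vector, $\sigma(z)=z_+=\max(z,0)$ and $z_-=\max(-z,0)$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\bar\Phi$ is the standard Gaussian tail function. Constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, never depend on $n$, on the initialisation scale or on the chosen solution of the flow.

## 2 Setup and preliminaries

### 2.1 Network and training loss

**Assumption 1.** The pairs $(\tilde x_k,\tilde y_k)_{k\le n}$ are i.i.d., with $\tilde x_k\sim\mathcal N(0,I_d/d)$ and $\tilde y_k=\langle v^*,\tilde x_k\rangle+\varsigma Z_k$ for an independent standard Gaussian $Z_k$. The noise level $\varsigma\in[0,1]$ is fixed, $\|v^*\|^2/d+\varsigma^2=1$, and $d/n\to\gamma<\infty$.

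We train on the centred sample $x_k=\tilde x_k-\bar x$, $y_k=\tilde y_k-\bar y$, where bars denote empirical means. The matrix $X\in\mathbb R^{n\times d}$ has rows $x_k$, so that $X^\top\mathbf 1=0$ and $y\perp\mathbf 1$. The network and the loss are
$$h_\theta(x)=\sum_{j=1}^m a_j\,\sigma(\langle w_j,x\rangle+b_j),\qquad L(\theta)=\frac1{2n}\sum_{k=1}^n(h_\theta(x_k)-y_k)^2 .$$

**Gradient flow.** We study the Clarke inclusion $\dot\theta\in-n\,\partial L(\theta)$, where the factor $n$ only fixes the unit of time. Write $\theta_j=(w_j,b_j)$, $z_j=Xw_j+b_j\mathbf 1$, $f=\sum_ja_j\sigma(z_j)$ and $r=y-f$. Global solutions exist, and each one satisfies almost everywhere
$$\dot a_j=\langle r,\sigma(z_j)\rangle,\qquad \dot w_j=a_jX^\top(\alpha_jr),\qquad \dot b_j=a_j\langle\alpha_j,r\rangle,\tag{1}$$
for some $\alpha_{jk}\in\partial\sigma(z_{jk})$. Our results hold for all solutions. We use freely the chain rule $\frac{d}{dt}\sigma(z_j)=\alpha_j\dot z_j$, which holds almost everywhere.

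### 2.2 Preliminary properties and initialisation

The initialisation is the balanced one of Boursier et al. (2022). The $\theta_j^0/\lambda$ are independent standard Gaussian vectors of $\mathbb R^{d+1}$, and $a_j^0=s_j\|\theta_j^0\|$ with independent uniform signs $s_j$. The next fact is classical (Du et al., 2018).

**Lemma 1.** *At all times, $a_j=s_j\|\theta_j\|\ne0$.*

Indeed, (1) conserves $a_j^2-\|\theta_j\|^2$. Since the loss does not increase, $\dot a_j/a_j$ is bounded in time.

Let $\mathrm{OPT}$ be the minimum variation norm of an interpolator. This is the least total variation of a signed measure $\mathfrak m$ on the unit sphere of $\mathbb R^{d+1}$ such that $\int\sigma(Xw+b\mathbf 1)\,d\mathfrak m(w,b)=y$. Every interpolating network, of any width, has $\frac12\|\theta\|^2\ge\mathrm{OPT}$. Finally, $v^\dagger=X^+y$ is the minimum norm linear interpolator.

## 3 Convergence and implicit bias characterisation

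### 3.1 Main result

**Theorem 1.** *For every $m\ge2$ and $\varepsilon>0$ there is $\gamma_0$ such that, under Assumption 1 with $\gamma\ge\gamma_0$, the following holds for some $c,C>0$. Let $n$ be large and $e^{-\sqrt n}\le\lambda\le n^{-C}$. With probability at least $1-2^{1-m}-\varepsilon$, every gradient flow converges to a limit $\theta^\infty$, and:*

1. *The loss satisfies $L(\theta^t)\le Ce^{-c\sqrt n\,t}$ for $t\ge C\ln(1/\lambda)/\sqrt n$. In particular, $L(\theta^\infty)=0$.*
2. *The limit has asymptotically minimal norm:*
$$\mathrm{OPT}\le\tfrac12\|\theta^\infty\|^2\le\Big(1+\frac{C\ln^3n}{n}\Big)\mathrm{OPT}.$$
3. *In the limit, each neuron is active on all but $C\ln^2n$ samples. For a test point $x\sim\mathcal N(0,I_d/d)$, the predictor $\hat h(x)=\bar y+h_{\theta^\infty}(x-\bar x)$ satisfies*
$$\mathbb E_x\big(\hat h(x)-\bar y-\langle v^\dagger,x-\bar x\rangle\big)^2\le \frac{C\ln n}{n},$$
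$$\mathbb E_x\big(\hat h(x)-\langle v^*,x\rangle\big)^2=(1-\varsigma^2)\Big(1-\frac1\gamma\Big)+\frac{\varsigma^2}{\gamma-1}+o(1).$$

The term $2^{1-m}$ cannot be removed. It is the probability that all the signs $s_j$ agree, in which case the network cannot fit centred labels.

**Sketch of proof.** While the network is small, (1) and $y\perp\mathbf 1$ give $\dot b_j\approx-a_j\sum_k(1-\alpha_{jk})y_k$. So a bias is driven only by the samples on which its neuron is not fully active. Once a neuron correlates with the labels, these are mostly samples with $s_jy_k<0$, and they push the bias up. This continues until only the most extreme labels remain at the kink.

Positive neurons then miss only very negative labels, and negative neurons only very positive ones. Every sample is therefore seen by some neuron, which yields a local Polyak–Łojasiewicz (PL) inequality. A relative energy shows that this configuration persists and that the network stays close to a linear one. A dual certificate then gives the matching lower bound on $\mathrm{OPT}$.

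### 3.2 Discussion

**On the implicit bias.** Without biases, on orthonormal inputs, a neuron never recovers a sample on which it is inactive. This is why logarithmic width is needed there to interpolate, and exponential width to minimise the norm. With a bias, a neuron recovers almost all samples. The risk in Theorem 1 is that of ridgeless regression (Hastie et al., 2022), although the network is far from the lazy regime.

**Origin of the tools.** Early alignment goes back to Maennel et al. (2018). Deducing a PL inequality from one active neuron per sample is the idea of Dana et al. (2025), and using it locally follows Chatterjee (2022) and Boursier et al. (2022). The relative energy is modelled on the method of Dafermos (1979). The duality for the variation norm is standard (Bach, 2017).

**Limitations.** The threshold $\gamma_0$ depends on $m$ and $\varepsilon$ and is not explicit. Several estimates gain only powers of $\ln n$, so the proof requires very large $n$. It uses Gaussian labels, centring, and inputs whose norm is comparable to the bias coordinate. The lower bound on $\lambda$ keeps the neurons of both signs at comparable sizes, so the limit $\lambda\to0$ at fixed $n$ is not covered.

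## 4 Fine dynamics description: alignment and rising biases

### 4.1 Additional notations

Multiplying $y$ by $\varrho>0$, $\theta$ by $\sqrt\varrho$ and $t$ by $1/\varrho$ maps flows to flows. We may thus assume $\|y\|^2=n$, which changes $\lambda$ by a harmless factor $1+o(1)$. Set
$$R=\sqrt{2\ln n},\qquad \omega=R^{-1/2},\qquad G=\|X^\top y\|,\qquad H_j=s_j\langle y,\sigma(z_j)\rangle/\|\theta_j\|.$$

**Normalised coordinates.** Let
$$N=\sum_ja_j^2=\tfrac12\|\theta\|^2,\qquad \pi_j=\frac{a_j^2}{N},\qquad v_j=\frac{Nw_j}{a_j},\qquad\beta_j=\frac{Nb_j}{|a_j|}.$$
Then $\|v_j\|^2+\beta_j^2=N^2$ and $f=\sum_j\pi_jf_j$, where
$$f_j=Xv_j+s_j\beta_j\mathbf 1+\eta_j,\qquad \eta_j=s_j\,(s_jXv_j+\beta_j\mathbf 1)_- .$$
The nonlinear part of $f$ is $\eta=\sum_j\pi_j\eta_j$, and its offset is $\mu=\sum_j\pi_js_j\beta_j$.

Let $t_0$ be the first time at which $N=n^{-5}$. After $t_0$ we use the time $\tau$ defined by $d\tau=N\,dt$ and $\tau(t_0)=\tau_0:=n^{-5}/(2G)$. Unless stated otherwise, primes denote $\tau$-derivatives. We write $\bar\tau=\min(\tau,1)$.

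**The linear reference.** A balanced linear network leaving the origin follows
$$(v^\circ)'=X^\top r^\circ+\zeta^\circ v^\circ,\qquad f^\circ=Xv^\circ,\qquad r^\circ=y-f^\circ,\qquad\zeta^\circ=\frac{\langle r^\circ,f^\circ\rangle}{\|v^\circ\|^2}.\tag{2}$$
The solution with $v^\circ(0)=0$ is constructed in Appendix A.2. Set
$$\vartheta=\|f^\circ\|/\sqrt n,\qquad V_j=v_j-v^\circ,\qquad \bar V=\sum_j\pi_jV_j,$$
$$\Delta=r-r^\circ=-X\bar V-\mu\mathbf 1-\eta,\qquad \mathcal E=\tfrac12\|\Delta\|^2-\langle r^\circ,\eta\rangle .$$
We call $\mathcal E$ the relative energy.

### 4.2 Training dynamics

**Escaping the random activation pattern.** At first the biases move quickly in a random landscape and could switch neurons off. With high probability they do not.

**Lemma 2 (First phase).** *There is $c_0\in(0,1/2]$, depending only on $m$ and $\varepsilon$, such that with probability at least $1-\varepsilon/2-o(1)$, every neuron satisfies $H_j\ge2c_0\sqrt n$ at some time $t\le1/(c_0\sqrt n)$.*

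The remaining lemmas are deterministic. They assume this event, the event of Lemma 6 in the appendix, and that both signs occur among the $s_j$.

**Alignment and rise of the biases.** The neurons align with $\pm X^\top y$, and their kinks move out to the extreme labels.

**Lemma 3 (Second phase).** *We have $t_0\lesssim\ln(1/\lambda)/\sqrt n$. There is $\pi_*>0$, depending only on $m$ and $\varepsilon$, such that at $\tau_0$, for all $j$,*
$$\pi_j\ge2\pi_*,\qquad\|V_j\|\lesssim R^{1/4}\tau_0,\qquad(R-3\omega)\vartheta\le\beta_j\lesssim R\tau_0,\qquad\mathcal E\lesssim R^4\tau_0 .$$

**Fitting the labels.** All labels are fitted together, while the extreme samples keep raising the biases.

**Lemma 4 (Third phase).** *There are an absolute constant $c_1\in(0,0.04]$ and a time $\tau_1\in[c_1\ln R-1,c_1\ln R]$ such that $\mathcal E(\tau_1)\lesssim R^{1.7}$ and, on $[\tau_0,\tau_1]$,*
$$\pi_j\ge\tfrac32\pi_*,\qquad\|V_j\|\lesssim R^{0.85}\bar\tau,\qquad(R-4\omega)\vartheta\le\beta_j\lesssim R^{2.5}\bar\tau,\qquad\|\Delta\|\lesssim R^2 .$$

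**Convergence phase.** The residuals at the kinks may now change sign, but too little energy remains to move the kinks far. Put $R_1=R^{1-c_1/2}$, and call a time *regular* if for all $j$
$$\pi_j\ge\pi_*,\qquad \|V_j\|\le R_1\bar\tau,\qquad(R-R_1)\vartheta\le\beta_j\le R^3\bar\tau .$$

**Lemma 5 (Final phase).** *All times $\tau\ge\tau_0$ are regular, $L\lesssim e^{-c\tau}$, and the $\pi_j,v_j,\beta_j$ converge. In the limit, $\|\eta\|+\sqrt n|\mu|\lesssim R$ and each $z_j$ has $O(R^4)$ nonpositive entries.*

## 5 Conclusion and perspectives

With bias terms, the minimum norm bias of gradient flow holds asymptotically on Gaussian data in proportional dimension, and at constant width. Two questions remain open: whether $\gamma_0$ can be taken independent of the width, and what replaces the affine predictor when the labels have bounded support or a nonlinear component.

# Appendix

## A Main proofs

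### A.1 Conventions and typical samples

Let $\delta=3/\sqrt\gamma$. We first take $\delta$ small in terms of $m$ and $\varepsilon$, and then $n$ large. Constants may depend on $\delta$. We write $\lesssim_*$ when they depend only on $m$ and $\varepsilon$.

Put $K=XX^\top$, $P=I-\mathbf 1\mathbf 1^\top/n$ and $E=K-P$. For a function $\chi(\kappa)$, let $\langle\chi\rangle=\langle y,\chi(K)y\rangle/n$. This is the integral of $\chi$ against a probability measure $\nu$. Let $Q=\lfloor R^{1/4}\rfloor$ and $\mathcal K=\mathrm{span}(y,Ey,\dots,E^{Q-1}y)$.

**Lemma 6.** *With probability $1-o(1)$:*

1. *$\|E\|\le\delta$, and $\nu$ has variance at least $\delta^2/36$.*
2. *$\|E^py\|_\infty\le2R\delta^p$ for $0\le p\le n$.*
3. *Each of $y,Ey,K^+y,EK^+y$, rescaled to a vector $u$ of norm $\sqrt n$, satisfies $\|u\|_\infty\le2R$ and, for all $t\ge0$ and both signs,*
$$\tfrac14n\bar\Phi(t)-R^2\le\#\{k:\pm u_k\ge t\}\le4n\bar\Phi(t)+R^2 .$$
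4. *There is a set $\mathcal A$ of at most $n^{0.03}$ indices with the following property. Every $u\in\mathcal K$ of norm $\sqrt n$ has $\|u\|_\infty\le R+\omega$, has at least $e^{\sqrt R/4}$ entries above $R-\omega$, and satisfies $|u_k|\le0.995R$ outside $\mathcal A$.*

*Proof.* The extreme singular values of a Gaussian matrix give $\|E\|\le2\gamma^{-1/2}+\gamma^{-1}+o(1)$. The variance of $\nu$ is $\mathrm{dist}(Ky,\mathbb Ry)^2/n$. Splitting off the input direction $v^*$ (any direction if $v^*=0$) writes $K$ as a Wishart matrix independent of $y$, plus a rank-one matrix of norm $\gamma^{-1}+o(1)$. The standard deviation of $\nu$ is therefore at least $\gamma^{-1/2}-\gamma^{-1}-o(1)$. This proves (1).

The law of $(X,y)$ is invariant under the orthogonal maps of $\mathbb R^n$ that fix $\mathbf 1$. So each vector in (2) and (3) has a uniform direction in $\mathbf 1^\perp$, and $\mathcal K$ is a uniform $Q$-dimensional subspace of $\mathbf 1^\perp$.

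An entry of such a vector of norm $\sqrt n$ exceeds $2R$ in modulus with probability $n^{-4+o(1)}$. This gives (2) and the first part of (3). Its entries can be coupled with i.i.d. standard Gaussians up to $O(R^2/\sqrt n)$. Chernoff bounds on a grid of mesh $R^{-2}$ in $[0,2R]$ then complete (3).

In the same way, there are i.i.d. standard Gaussian vectors $\mathsf g_k\in\mathbb R^Q$ such that the vectors in (4) have the form $u_k=\langle\mathsf g_k,a\rangle+O(R^2/\sqrt n)$ with $\|a\|=1$. For $t\ge0.99R$ we have $\mathbb P(\|\mathsf g_k\|\ge t)\le t^Qe^{-t^2/2}$. Hence, with probability $1-o(1)$, all $\|\mathsf g_k\|$ are at most $R+\omega/2$, and $\mathcal A=\{k:\|\mathsf g_k\|\ge0.99R\}$ has size at most $n^{0.03}$.

For fixed $a$, the number of $k$ with $\langle\mathsf g_k,a\rangle\ge R-\omega/2$ is binomial with mean at least $e^{\sqrt R/3}$. A Chernoff bound, and a union bound over an $R^{-2}$-net of size $(3R^2)^Q$, finish the proof. ∎

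The vectors in (3) satisfy $\|u\|_4^4\le Cn$ with $C$ absolute. Moreover, for $u\perp\mathbf 1$ of norm $\sqrt n$,
$$|\langle u,\sigma(Xw+b\mathbf 1)\rangle|=|\langle u,\sigma(Xw+b\mathbf 1)-\sigma(b)\mathbf 1\rangle|\le2\sqrt n\|w\|.\tag{3}$$

### A.2 The linear reference

Solve $dw/d\mathsf t=X^\top(y-\|w\|Xw)$ from $w=0$. Set $a^\circ=\|w\|$, $v^\circ=a^\circ w$ and $d\tau=a^\circ d\mathsf t$. This gives a solution of (2), with $(a^\circ)'=\zeta^\circ a^\circ$.

Write $N^\circ=\|v^\circ\|$ and $\mathfrak e=e^{-(1-2\delta)\tau}$. The vector $e^\circ=X^\top r^\circ-\zeta^\circ v^\circ$ is orthogonal to $v^\circ$. Let $\|\cdot\|_{\mathbb D}$ be the supremum norm on the complex disc $|\kappa-1|\le2\delta$.

**Lemma 7.**

1. *We have $\|r^\circ\|\le\sqrt n\,e^{-(1-\delta)\tau}$. With absolute constants, $N^\circ/\sqrt n\asymp\vartheta\asymp\bar\tau$, $|\zeta^\circ|\lesssim e^{-(1-\delta)\tau}/\bar\tau$ and $\|e^\circ\|\lesssim N^\circ\mathfrak e$. For $\tau\le1$, again with absolute constants, $v^\circ=2\tau X^\top y+O(\tau^2\sqrt n)$ and $\zeta^\circ=1/(2\tau)+O(1)$.*
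2. *We have $f^\circ=\varphi(K)y$ and $r^\circ=\psi(K)y$ for entire functions with $\|\varphi\|_{\mathbb D}\lesssim\bar\tau$ and $\|\psi\|_{\mathbb D}\lesssim\mathfrak e$.*
3. *The correlation $g=\langle\varphi\psi\rangle$ satisfies $g\gtrsim\bar\tau e^{-(1+\delta)\tau}$. In particular, $\zeta^\circ=g/\langle\varphi^2/\kappa\rangle>0$.*
4. *There is a constant $\tau_*$ such that $|\langle\kappa\varphi\psi\rangle|\le10\delta g$ for $\tau\ge\tau_*$.*

*Proof.* **First point.** We have $\frac12(\|r^\circ\|^2)'=-\langle r^\circ,Kr^\circ\rangle-(\zeta^\circ N^\circ)^2$. This gives the decay of $r^\circ$, and hence $1-e^{-(1-\delta)\tau}\le\vartheta\le2$. Equation (2) is homogeneous in $(y,v^\circ)$, so we may expand it with $\|y\|=1$. Then $w=\mathsf tX^\top y+O(\mathsf t^3)$ and $\tau=\|X^\top y\|\mathsf t^2/2+O(\mathsf t^4)$. The remaining claims follow.

**Second point.** Integrating $(f^\circ)'=K(y-f^\circ)+\zeta^\circ f^\circ$ gives
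$$\varphi_\tau(\kappa)=\kappa\int_0^\tau e^{-\kappa(\tau-s)}\frac{a^\circ(\tau)}{a^\circ(s)}\,ds,\qquad e^{\kappa\tau}\psi_\tau(\kappa)=1-\int_0^\tau\zeta^\circ(s)\,e^{\kappa s}\varphi_s(\kappa)\,ds,\tag{4}$$
where $\psi=1-\varphi$. Both bounds follow from the first point. Also, $\varphi\asymp\bar\tau$ on $[1-\delta,1+\delta]$.

**Third point.** By the expansion above, $g\asymp\tau$ up to a small absolute time. After that time, argue as long as $g>0$.

By (4), $\partial_\kappa(e^{\kappa s}\varphi_s)\gtrsim\min(s,1)$, so $\partial_\kappa(e^{\kappa\tau}\psi)\le-c$ on $[1-\delta,1+\delta]$. Let $\kappa_0$ minimise $|e^{\kappa\tau}\psi|$ on this interval. Then $(\kappa_0-\kappa)\psi\gtrsim(\kappa-\kappa_0)^2e^{-(1+\delta)\tau}$, and Lemma 6(1) gives
$$\mathcal I:=\langle(\kappa_0-\kappa)\varphi\psi\rangle\gtrsim e^{-(1+\delta)\tau}.$$
Now $g'=\langle(\kappa\psi+\zeta^\circ\varphi)(\psi-\varphi)\rangle\ge\mathcal I-3g$. So $g$ stays positive and obeys the claimed bound.

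**Fourth point.** Let $\varrho=\pm10\delta$ and $J=\pm\langle(\kappa+\varrho)\varphi\psi\rangle$, with the same sign. For $\tau\ge1$ we have $(\varphi\psi)'=-\kappa\varphi\psi-\zeta^\circ\varphi^2+O(\mathfrak e^2)$. Hence
$$J'=\mp\langle(\kappa+\varrho)\Lambda(\kappa)\varphi\psi\rangle+O(\mathfrak e^2),\qquad\Lambda(\kappa)=\kappa+\frac{\langle(\kappa+\varrho)\varphi^2\rangle}{\langle\varphi^2/\kappa\rangle}\cdot\frac1{\kappa+\varrho}.$$
On $[1-\delta,1+\delta]$ we have $\Lambda\ge3/2$ and $|\partial_\kappa\Lambda-\varrho|\le4\delta+O(\delta^2)$, so $\pm\partial_\kappa\Lambda\ge\delta$. Since $\psi$ has the sign of $\kappa_0-\kappa$,
$$J'\ge-\Lambda(\kappa_0)J+\tfrac\delta2\,\mathcal I-C\mathfrak e^2 .$$
For large $\tau$, the derivative of $e^{(1+\delta)\tau}J$ is thus at least some $c>0$ whenever $J\le0$. So $J>0$ after a bounded time, for both signs. ∎

Put $\bar r=Rg/\vartheta$ and $\tau_2=6\ln R$. By Lemma 7, $Re^{-(1+\delta)\tau}\lesssim\bar r\lesssim R\mathfrak e$. The next lemma says that the reference underfits its extreme samples, all by about $\bar r$.

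**Lemma 8.**

1. *At all times, $\|f^\circ\|_\infty\le(R+2\omega)\vartheta$, and $|f^\circ_k|\le0.999R\vartheta$ outside $\mathcal A$. Each of $\pm f^\circ$ has at least $e^{\sqrt R/4}$ entries above $(R-2\omega)\vartheta$. All entries of $r^\circ$, $Kr^\circ$ and $(f^\circ)'$ are $O(R\mathfrak e)$.*
2. *If $\tau\le\tau_2$ and $\pm f_k^\circ\ge(R-CR_1)\vartheta$, then $\pm r^\circ_k=(1+o(1))\bar r$. If moreover $\tau\ge\tau_*$, then $|(Kr^\circ)_k|\le11\delta\bar r$ and $\pm(f^\circ_k)'\ge0.9\bar r$.*

*Proof.* Expand an entire function $\chi$ at $1$. By Cauchy's estimates and Lemma 6(2), $\chi(K)y$ is within $(4R\,2^{-Q}+2^{-n}\sqrt n)\|\chi\|_{\mathbb D}$ of $\mathcal K$ in supremum norm. The factor in parentheses is smaller than any power of $1/R$. So Lemma 6(4) gives (1), together with
$$\|\chi(K)y\|_\infty\le(R+\omega)\langle\chi^2\rangle^{1/2}+o(\omega)\|\chi\|_{\mathbb D}.$$

Let $\|\chi\|_{\mathbb D}\le1$ and $\chi^\perp=\chi-\langle\chi\varphi\rangle\varphi/\vartheta^2$. Apply the last bound to $\pm\varphi/\vartheta+t\chi^\perp$, for both values of $t$ with $t^2=R_1/R$. At an index $k$ as in (2), this gives $|(\chi^\perp(K)y)_k|\lesssim\sqrt{RR_1}$. Therefore
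$$(\chi(K)y)_k=\pm R\langle\chi\varphi\rangle/\vartheta+O(R^{1-c_1/4}).$$
For $\psi$ and $\kappa\psi$ the error is $O(R^{1-c_1/4}\mathfrak e)$. It is $o(\bar r)$, because $\bar r\gtrsim R^{1-18\delta}\mathfrak e$ up to $\tau_2$ and $\delta$ is small. We conclude with Lemma 7(4) and $\zeta^\circ R\vartheta\ge(1-\delta)\bar r$. ∎

### A.3 Nearly critical directions

Let $u$ be $\pm y$ or $\pm K^+y$, rescaled to norm $\sqrt n$, and let $F(w,b)=\langle u,\sigma(Xw+b\mathbf 1)\rangle$. For $\alpha\in\partial\sigma(Xw+b\mathbf 1)$, put
$$D=(X^\top(\alpha u),\langle\alpha,u\rangle),\qquad\rho=-(\mathbf 1-\alpha)u.$$
Then $D=(X^\top u+X^\top\rho,\ S)$, where $S=\langle\rho,\mathbf 1\rangle$.

**Lemma 9.** *Let $\bar\theta$ be a unit vector with $H=F(\bar\theta)\ge c_0\sqrt n$, and let $e=D-H\bar\theta$. Then*
$$\big|H^2-\|X^\top u\|^2\big|+\|H\bar\theta-(X^\top u,0)\|^2+\|\rho\|_1\lesssim_*\|e\|^2+R^4 .$$

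*Proof.* By (3), $H\le2\sqrt n$. The claim is trivial if $\|e\|\ge c\sqrt n$, so we assume the opposite, with $c$ small in terms of $c_0$. Homogeneity gives $e\perp\bar\theta$, whence
$$H^2=\|X^\top u\|^2+2\langle Ku,\rho\rangle+\|X^\top\rho\|^2+S^2-\|e\|^2.$$
Write $H\bar\theta=(w,b)$ and $e=(e_w,e_b)$. Then $w=X^\top u+X^\top\rho-e_w$ and $b=S-e_b$. It thus suffices to prove
$$\|\rho\|_1+\|\rho\|^2+|\langle Ku,\rho\rangle|+b^2\lesssim_*\|e\|^2+R^4.\tag{5}$$

The preactivations at $(w,b)$ are $\alpha u+b\mathbf 1+Eu+\xi$, where $\xi=(K-I)\rho-Xe_w$. Since $|S|\le\|D\|\le3\sqrt n$,
$$\|\xi\|\le\delta\|\rho\|+2\|e\|+3.\tag{6}$$
Comparing $\alpha_k$ with the sign of the $k$-th preactivation gives two rules:
$$u_k<0\ \Rightarrow\ \alpha_k|u_k|\le(b+(Eu+\xi)_k)_+,\qquad\rho_k<0\ \Rightarrow\ (Eu+\xi)_k\le-b.\tag{7}$$

**First step: the bias is positive.** By (3), $H^2=F(w,b)\le2\sqrt n\|w\|$. So $\|\alpha u\|\gtrsim_*\sqrt n$, and Hölder's inequality gives $\|\alpha u\|_1\ge\|\alpha u\|^3/\|u\|_4^2\gtrsim_*n$. On the other hand, (7) gives
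$$\|\alpha u\|_1\le S+2nb_++2\sqrt n\|Eu+\xi\|.$$
For small $\delta$ and $c$, it follows that $b\ge b_{\min}>0$, where $b_{\min}$ depends only on $c_0$.

**Second step: the case $b>6R$.** If $\rho_k\ne0$, then $|\xi_k|\ge b/2\ge|\rho_k|$. Thus $\|\rho\|\le\|\xi\|$, and (6) gives $\|\xi\|\lesssim_*\|e\|+1$. Also $\|\rho\|_1\le8R\|\xi\|^2/b^2$, so $|\langle Ku,\rho\rangle|\le\|\xi\|^2$. Finally, $b\le\|\rho\|_1+\|e\|$ forces $b\le\|\xi\|+\|e\|+8R$. This proves (5).

**Third step: the case $b_{\min}\le b\le6R$.** Let $\mathsf m_k=\max(|u_k|,|(Eu)_k|/\delta)$. For a constant $M\ge1$, define
$$\mathcal W=\{k:\mathsf m_k\ge Mb\},\quad W=\sum_{k\in\mathcal W}\mathsf m_k^2,\quad\mathcal X=\{k:|\xi_k|\ge b/4\},\quad T=\#\{k:u_k\le-2b\}.$$
Lemma 6(3) gives $W\le Cne^{-M^2b^2/4}+CR^4$ and $T\ge n\bar\Phi(2b)/4-R^2$, with $C$ absolute. Choose $M$, in terms of $b_{\min}$, so that $W\le b^2T/8+CR^4$. Then take $\delta\le1/(4M)$.

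Outside $\mathcal W\cup\mathcal X$ we have $|(Eu+\xi)_k|\le b/2$. By (7), such indices have $\rho_k\ge0$, and those counted by $T$ have $\rho_k\ge b/2$. Since $|\mathcal X|\le16\|\xi\|^2/b^2$ and $\|\rho_+\|_1=S+\|\rho_-\|_1$, we get
$$b\|\rho_-\|_1\le W+16M\|\xi\|^2,\qquad\tfrac12b^2T\le b|S|+2W+24M\|\xi\|^2 .$$
Put $Z=\|\xi\|^2+\|e\|^2+R^4$. As $|S|\le6R+\|e\|$, these bounds give first $W\lesssim_*Z$, and then $b\|\rho\|_1\lesssim_*Z$. Hence
$$\|\rho\|^2+|\langle Ku,\rho\rangle|\le3\sum_k\mathsf m_k|\rho_k|\le3(Mb\|\rho\|_1+W)\lesssim_*Z .$$
By (6), $Z\lesssim_*\delta^2Z+\|e\|^2+R^4$. For small $\delta$ this proves (5). ∎

At a maximiser of $F$ on the sphere, Clarke's multiplier rule provides an $\alpha$ with $e=0$. Therefore
$$\max_{\|\bar\theta\|=1}F(\bar\theta)\le\|X^\top u\|+CR^4/\sqrt n.\tag{8}$$
This bound is trivial if the maximum is below $c_0\sqrt n$.

### A.4 Phase 1: proof of Lemma 2

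Fix a neuron $j$ and take $u=s_jy$. Before $t_0$ we have $\|f\|\le\sqrt nN$, so
$$\dot\theta_j=|a_j|\,\big(D+O(n^{-4})\big).\tag{9}$$
In this proof, $(w,b)=\theta_j/\lambda$ and $(w^0,b^0)$ is its initial value. Primes refer to the time $d\mathsf t=|a_j|\,dt/\lambda$. All steps take place on a bounded interval of $\mathsf t$. There the remainder in (9) perturbs our inequalities by $O(n^{-2})$, well within their margins, and we do not display it. Thus $(w,b)'=D$ and $F'=\|D\|^2$.

Let $\xi=Xw^0$, $\Xi(b)=\langle u,\sigma(\xi+b\mathbf 1)\rangle$, and let $\ell$ be the arc length of $w$. Then $F'\ge(\ell')^2$.

**First step: the initial landscape.** There are $B,c_2>0$, depending only on $m$ and $\varepsilon$, such that the following hold with probability at least $1-\varepsilon/(2m)-o(1)$:

- (a) $|b^0|\le B$ and $|\Xi(b^0)|\le B\sqrt n$;
- (b) $\Xi(b_*)\ge3c_2\sqrt n$ for some $b_*\in[-B,b^0]$;
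- (c) $\Xi(b)\le c_2\sqrt n$ for all $b\le-B$;
- (d) both sets $\{k:\pm u_k\ge1,\ \xi_k\ge B+1\}$ have size $\gtrsim_*n$, and $\#\{k:|\xi_k+b|\le t\}\le(t+n^{-1/3})n$ for all $b\in\mathbb R$ and $t\ge0$.

To see this, condition on $w^0$. Gaussian regression gives $u=u^\perp+\varrho\xi$, where $\varrho=O(d^{-1/2})$ in probability. Up to centring and a factor $1+o(1)$, the vector $u^\perp$ is standard Gaussian and independent of $\xi$. The term $\varrho\xi$ changes $\Xi$ by at most $|\varrho|\|\xi\|^2\lesssim_*\delta\sqrt n$, which is negligible for small $\delta$.

Given $\xi$, the process $\langle u^\perp,\sigma(\xi+b\mathbf 1)\rangle/\sqrt n$ is Gaussian. Its covariance tends to $\mathrm{Cov}(\sigma(Z+b),\sigma(Z+\tilde b))$, with $Z$ standard Gaussian. This gives (a). For fixed $b$, the corresponding correlation tends to $0$ as $\tilde b\to-\infty$. We can therefore fix many negative levels with nearly independent values, which gives (b) for small $c_2$.

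By integrating the derivative of the process, its expected supremum in absolute value over $b\le-B$ is at most $C\int_B^\infty\bar\Phi(t/2)^{1/2}dt$. Enlarging $B$ gives (c). Finally, (d) follows from the law of large numbers and the Dvoretzky–Kiefer–Wolfowitz inequality.

By (d), if $b\ge-B$ and $\ell\le c_4\sqrt n$ with $c_4$ small, a fixed fraction of the samples have $\alpha_k=1$ and $u_k\ge1$, and likewise with $u_k\le-1$. In that case $\ell'=\|X^\top(\alpha u)\|\ge c_3\sqrt n$. The constants $c_3$ and $c_4$ do not depend on $\delta$.

**Second step: $F$ becomes positive.** Let $A=(B+2c_2)/c_3$, and stop when $\ell=A$ or $b=b_*$. If $\ell=A$, then $F\ge(c_3A-B)\sqrt n=2c_2\sqrt n$.

If $b=b_*$, write $w-w^0=X^\top\upsilon$ with $\upsilon=\int\alpha u\,d\mathsf t$. We have $\|P\upsilon\|\le2A$ and $|\langle\upsilon,\mathbf 1\rangle|=|b_*-b^0|\le2B$, so $\|(K-I)\upsilon\|\le3\delta A$. Since $u_k\upsilon_k\ge0$ and $\sigma$ is nondecreasing,
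$$F\ge\langle u,\sigma(\xi+\upsilon+b_*\mathbf 1)\rangle-3\delta A\sqrt n\ge\Xi(b_*)-3\delta A\sqrt n\ge2c_2\sqrt n .$$

**Third step: $F$ reaches order $n$.** Set
$$\Psi=\frac{F-c_2\sqrt n}{\sqrt n(1+\ell)},\qquad\iota=\frac{1+\ell}{\sqrt n},\qquad\Psi_0=\min\Big(c_3,\frac{c_2}{1+A}\Big).$$
At the end of the second step, $\Psi\ge\Psi_0$. We claim that, while $\ell\le c_4\sqrt n$,
$$\ell'/\sqrt n\ge\min(\Psi,c_3)-C\iota^{1/6},\tag{10}$$
with $C$ absolute.

For $b\ge-B$ this is already known. For $b<-B$, let $\mathcal J=\{k:|\xi_k+b|\le|(X(w-w^0))_k|\}$. Property (d) with $t=\iota^{2/3}$ gives $|\mathcal J|\le4\iota^{2/3}n$. The restriction of $u$ to $\mathcal J$ therefore has norm at most $C\iota^{1/6}\sqrt n$. Outside $\mathcal J$ we have $\alpha_k(\xi_k+b)=\sigma(\xi_k+b)$. Hence
$$F=\langle\alpha u,X(w-w^0)\rangle+\langle\alpha u,\xi+b\mathbf 1\rangle\le\ell'\ell+\Xi(b)+C\iota^{1/6}\sqrt n\,\ell,$$
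and (c) yields (10).

Now $\Psi'\ge\frac{\ell'}{1+\ell}(\ell'/\sqrt n-\Psi)$. By (10), $\Psi'\ge-C\iota^{-5/6}\iota'$ whenever $\Psi\le\Psi_0$. Thus $\Psi\ge\Psi_0-6C\iota^{1/6}$. After decreasing $c_4$, both $\Psi$ and $\ell'/\sqrt n$ stay above $\Psi_0/2$. So $\ell$ reaches $c_4\sqrt n$ at a time $\mathsf t\lesssim_*1$, and then $F\gtrsim_*n$.

**Fourth step: conclusion.** Let $\theta^\parallel$ be the projection of $(w,b)$ on $\mathrm{range}(X^\top)\times\mathbb R$. The remainder $\theta^\perp$ is constant in time. With probability $1-o(1)$, initially $\|\theta^\parallel\|\le2\sqrt n$ and $\sqrt d/2\le\|\theta^\perp\|\le2\sqrt d$.

At the end of the third step, (3) gives $F\lesssim_*n$, and so
$$\|\theta^\parallel\|\le2\sqrt n+\big(\mathsf t\,(F-\Xi(b^0))\big)^{1/2}\lesssim_*\sqrt n.$$
The ratio $F/\|\theta^\parallel\|$ is then $\gtrsim_*\sqrt n$. It equals $\|\theta^\parallel\|'$, and it is nondecreasing by Cauchy–Schwarz. Hence $\|\theta^\parallel\|\ge\|\theta^\perp\|$ at a time $\mathsf t\lesssim_*\sqrt{d/n}$, and at that time $H_j\gtrsim_*\sqrt n$. Since $dt\le2\,d\mathsf t/\sqrt d$, this happens at a time $t\lesssim_*1/\sqrt n$.

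By (3), $N$ grows at rate at most $5\sqrt n$ before $t_0$. For $\lambda\le n^{-C}$ with $C$ large, $t_0$ therefore exceeds any prescribed multiple of $\ln n/\sqrt n$. In particular, all the above occurs before $t_0$. ∎

### A.5 Phase 2: proof of Lemma 3

Keep $u=s_jy$, and apply Lemma 9 to $\bar\theta=\theta_j/\|\theta_j\|$.

**First step: growth rates.** By (9), $\dot H_j=\|e\|^2+O(n^{-3})$ and $\frac d{dt}\ln|a_j|=H_j+O(n^{-4})$. So after the first phase, $H_j$ remains above $c_0\sqrt n$ on bounded time intervals. It follows that $t_0\lesssim_*\ln(1/\lambda)/\sqrt n\lesssim_*1$.

Lemma 9 gives $\dot H_j\ge c|G^2-H_j^2|-CR^4$, with constants independent of $\delta$. Together with (8), this yields
$$|H_j-G|\lesssim_*\sqrt n\,e^{-c\sqrt n\,t}+R^4/\sqrt n .$$
Thus $\int_0^{t_0}|H_j-G|\,dt\lesssim_*1$. The initial norms are within a factor $5$ of each other, so $\pi_j(t_0)\ge2\pi_*$ for a suitable $\pi_*$.

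After a time $O(\ln n/\sqrt n)$ we have $|H_j-G|\lesssim R^4/\sqrt n$. Integrating $\dot H_j$ over the next interval of length $1/\sqrt n$, we find a time $t_a$ at which $\|e\|^2\lesssim R^4$.

**Second step: a barrier for the bias.** Now let $(w,b)=G\bar\theta$, $U=w-X^\top u$ and $\vartheta_0=\|Ky\|/\sqrt n$. The preactivations are $z=Ku+XU+b\mathbf 1$. After $t_a$, with primes referring to the time $Gt$,
$$U'=X^\top\rho-U+O(n^{-1/3}),\qquad b'=\langle\rho,\mathbf 1\rangle-b+O(n^{-1/3}).$$
At $t_a$, Lemma 9 gives $\|U\|+|b|\lesssim R^2$ and $\|\rho\|_1\lesssim R^4$. We argue as long as $\|U\|\le R^3$.

Suppose that $b\le(R-2\omega)\vartheta_0$. By Lemma 6(4), at least $e^{\sqrt R/4}$ indices have $(Ku)_k\le-(R-\omega)\vartheta_0$. All but $O(R^7)$ of them have $z_k<0$ and $\rho_k\ge R/2$. Hence $\|\rho_+\|_1\ge e^{\sqrt R/4}$, which is impossible at $t_a$.

Next, if $b\ge0.95R$ and $\rho_k<0$, then
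$$|(XU)_k|\ge u_k+0.9R\ge1.8|\rho_k|.\tag{11}$$
In that case $\|\rho_-\|_1\lesssim R^6$. Consequently $b'>0$ whenever $0.95R\le b\le(R-2\omega)\vartheta_0$. So $b\ge(R-2\omega)\vartheta_0$ from $t_a$ on.

**Third step: contraction.** Let $\bar b=(R+\omega)\vartheta_0$, so that $Ku+\bar b\mathbf 1\ge0$. For $\Omega=\|U\|^2+(b-\bar b)^2$,
$$\tfrac12\Omega'=-\Omega+\langle\rho,\ z-Ku-\bar b\mathbf 1\rangle+\bar b(\bar b-b)+O(n^{-1/3}\sqrt\Omega).$$
Indices with $\rho_k>0$ have $z_k\le0$, so their contribution is nonpositive. By (11) and $\bar b-b\le4\omega$, the others contribute at most $\frac23\|U\|^2$. Hence $\frac12\Omega'\le-\Omega/4+CR\omega$. The bound $\|U\|\le R^3$ is therefore never attained, and $\Omega\lesssim\sqrt R$ at $t_0$.

At $t_0$ we have $v_j=2\tau_0(X^\top y+s_jU)$, $\beta_j=2\tau_0b$ and $\vartheta=2\tau_0\vartheta_0(1+O(\tau_0))$. With Lemma 7(1), this gives the bounds on $V_j$ and $\beta_j$. Finally,
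$$-\langle y,\eta_j\rangle=\langle X^\top y,v_j\rangle-NH_j\le N(G-H_j)\lesssim R^4\tau_0 .$$
The other terms of $\mathcal E$ are $O(n^2\tau_0^2)=o(\tau_0)$. ∎

### A.6 The relative energy inequality

Define
$$q_j=\alpha_jr-r^\circ,\qquad\rho_j=-s_j(\mathbf 1-\alpha_j)r,\qquad\bar K=K+\mathbf 1\mathbf 1^\top .$$
Then $q_j=\Delta+s_j\rho_j$. Note that $\bar K\succeq I/2$ and $\bar K\succeq\mathbf 1\mathbf 1^\top$.

The growth rate of neuron $j$ is $\zeta_j=a_j'/a_j=\langle r,f_j\rangle/N^2$. Substituting $r=r^\circ+\Delta$ and $X^\top r^\circ=\zeta^\circ v^\circ+e^\circ$ gives $N(\zeta_j-\zeta^\circ)=A_j+B_j$, where
$$A_j=\frac{\langle\Delta,f_j\rangle+\langle r^\circ,\eta_j\rangle}{N},\qquad B_j=\frac{\langle e^\circ,V_j\rangle-\zeta^\circ(\langle V_j,v_j\rangle+\beta_j^2)}{N}.\tag{12}$$
Set
$$\Gamma_j=2\sum_i\pi_i(A_i+B_i)-(A_j+B_j),\qquad\mathcal D=\sum_j\pi_j\Big(\langle q_j,\bar Kq_j\rangle+\tfrac12A_j^2\Big).$$
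In these variables, (1) becomes
$$V_j'=X^\top q_j+\zeta^\circ V_j+\frac{\Gamma_j}{N}v_j,\qquad\beta_j'=s_j\langle q_j,\mathbf 1\rangle+\Big(\zeta^\circ+\frac{\Gamma_j}{N}\Big)\beta_j,\qquad\pi_j'=2\pi_j\Big(\zeta_j-\sum_i\pi_i\zeta_i\Big).\tag{13}$$

**Lemma 10.** *At regular times:*

1. *If $z_{jk}\le0$, then $-s_jf^\circ_k\ge(R-CR_1)\vartheta$ and $k\in\mathcal A$. Moreover, $|\eta|=\sum_j\pi_j|\eta_j|$ entrywise, and $\|\eta_j\|_1\lesssim n^{0.03}R\bar\tau$.*
2. *$\|\Delta\|^2+\sum_j\|\rho_j\|^2\lesssim_*\mathcal D$ and $|\langle r,\mathbf 1\rangle|+\sum_j\|\rho_j\|_1\lesssim_*\sqrt{\mathcal D}+\sum_j\|(\rho_j)_-\|_1$.*
3. *$\|\eta\|+\sqrt n|\mu|\lesssim\|\Delta\|+\|\bar V\|$ and $|\Gamma_j|+N|\pi_j'|\lesssim\sqrt{\mathcal D}+R\mathfrak e$.*
4. *The relative energy satisfies*
$$\mathcal E'\le-\mathcal D-\sum_j\pi_js_j\langle\rho_j,Kr^\circ\rangle+\langle(f^\circ)',\eta\rangle+\zeta^\circ\big(\|\Delta\|^2-\langle r^\circ,\eta\rangle\big)+CR^2\mathfrak e^2.\tag{14}$$

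*Proof.* **First point.** The inequality $z_{jk}\le0$ means $-s_jf_k^\circ\ge\beta_j+s_j(XV_j)_k$. Regularity gives the lower bound on $-s_jf_k^\circ$. In particular, two neurons of opposite signs never both have a nonpositive preactivation at $k$. The other claims follow from this and Lemma 8(1).

**Second point.** Both signs occur, so every $k$ has a neuron $j$ with $\alpha_{jk}=1$, and then $q_{jk}=\Delta_k$. Thus $\|\Delta\|^2\le\sum_j\|q_j\|^2\lesssim_*\mathcal D$. The same bound follows for $\rho_j=s_j(q_j-\Delta)$.

If $s_i=-s_j$, then $\langle\rho_i+\rho_j,\mathbf 1\rangle=s_i\langle q_i-q_j,\mathbf 1\rangle\lesssim_*\sqrt{\mathcal D}$. This bounds the $\ell_1$ norms. Finally, $\langle r,\mathbf 1\rangle=\langle q_j-s_j\rho_j,\mathbf 1\rangle$.

**Third point.** We have $P\Delta=-X\bar V-P\eta$, and $\|P\eta\|\ge\|\eta\|/2$ because $\eta$ is supported in $\mathcal A$. Also $n\mu=-\langle\Delta+\eta,\mathbf 1\rangle$. This gives the first bound. Regularity implies $N=(1+o(1))N^\circ$, so (12) and Lemma 7(1) give $|B_j|\lesssim R\mathfrak e$. The second bound follows.

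**Fourth point.** By (1),
$$f'=\sum_j\pi_j\big(\alpha_j\bar K(\alpha_jr)+\zeta_jf_j\big),\qquad\eta'=\sum_j\pi_j\big(-(\mathbf 1-\alpha_j)\bar K(\alpha_jr)+\zeta_j\eta_j\big).$$
Insert these in $\mathcal E'=\langle\Delta,(f^\circ)'-f'\rangle+\langle(f^\circ)',\eta\rangle-\langle r^\circ,\eta'\rangle$.

We have $\alpha_j\Delta-(\mathbf 1-\alpha_j)r^\circ=q_j$ and $\bar K(\alpha_jr)=Kr^\circ+\bar Kq_j$. Leaving aside $\langle(f^\circ)',\eta\rangle$, the terms containing $K$ or $\bar K$ therefore sum to
$$\sum_j\pi_j\big(-\langle q_j,\bar Kq_j\rangle-s_j\langle\rho_j,Kr^\circ\rangle\big).$$
The terms containing growth rates sum to
$$\zeta^\circ\langle\Delta,f^\circ\rangle-\sum_j\pi_j\zeta_jNA_j=\zeta^\circ\big(\|\Delta\|^2-\langle r^\circ,\eta\rangle\big)-\sum_j\pi_j(A_j+B_j)A_j .$$
We conclude with $-(A_j+B_j)A_j\le(B_j^2-A_j^2)/2$. ∎

### A.7 Phase 3: proof of Lemma 4

Consider the largest interval starting at $\tau_0$, within $[\tau_0,c_1\ln R]$, on which all times are regular and
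$$\|V_j\|\le R^{0.9}\bar\tau,\qquad\beta_j\ge(R-4\omega)\vartheta,\qquad\|\Delta\|\le R^3 .$$
By Lemma 3, these conditions hold strictly at $\tau_0$. We improve each of them on the interval, which therefore extends to $c_1\ln R$.

**First step: signs at the kinks.** On this interval, $\bar r\gtrsim R^{0.92}$, $\|X\bar V\|\lesssim R^{0.9}$ and $\mu=o(1)$. If $z_{jk}\le0$, then Lemmas 10(1) and 8(2) give
$$-s_jr_k=-s_jr_k^\circ+s_j(X\bar V)_k+s_j\mu+|\eta_k|\ \ge\ \bar r/2+|(X\bar V)_k|+|\eta_k|.\tag{15}$$
So $\rho_j\ge0$, and $\|\rho_j\|_1+|\langle r,\mathbf 1\rangle|\lesssim\sqrt{\mathcal D}$. Moreover, $-\langle r^\circ,\eta\rangle=(1+o(1))\bar r\|\eta\|_1\ge0$.

**Second step: the energy and the biases.** In (14), the sum over $j$ is $O(R\mathfrak e\sqrt{\mathcal D})$. By Lemma 8, the term $\langle(f^\circ)',\eta\rangle$ is $O(\mathcal E)$ before $\tau_*$ and nonpositive afterwards. Also $2\zeta^\circ\le\bar\tau'/\bar\tau+C\mathfrak e$. Thus
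$$(\mathcal E/\bar\tau)'\le-\frac{\mathcal D}{2\bar\tau}+C\mathfrak e\,\frac{\mathcal E}{\bar\tau}+\frac{CR^2\mathfrak e^2}{\bar\tau}.$$
Since $\ln(1/\tau_0)\lesssim R^2$, Grönwall's lemma yields
$$\mathcal E/\bar\tau+\int_{\tau_0}^\tau\mathcal D/\bar\tau\lesssim R^4.\tag{16}$$
In particular, $\|\Delta\|\lesssim R^2$ and $\|\eta_j\|_1\lesssim R^4\bar\tau$.

Suppose that $\beta_j=(R-4\omega)\vartheta$. By Lemma 8(1), at least $e^{\sqrt R/4}$ indices have $-s_jf^\circ_k\ge(R-2\omega)\vartheta$. All but $O(R^3)$ of them have $|(XV_j)_k|\le\omega\vartheta$, and hence $|\eta_{jk}|\ge\omega\vartheta$. This contradicts the bound on $\|\eta_j\|_1$.

By Lemma 10(3), (16) and Cauchy–Schwarz, $\int(|\pi_j'|+|\Gamma_j|/N)\lesssim R^3/\sqrt n$. So $\pi_j\ge3\pi_*/2$. Integrating (13) then gives
$$\beta_j/\sqrt{\bar\tau}\lesssim R\sqrt{\tau_0}+\int_{\tau_0}^\tau\sqrt{\mathcal D/\bar\tau}\lesssim R^2\sqrt\tau ,$$
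so that $\beta_j\lesssim R^{2.5}\bar\tau$.

**Third step: the weights.** Let $Y=\sum_j\pi_j\|V_j\|^2$ and $\mathcal G=\|X\bar V\|^2+\|\eta\|^2+\bar r\|\eta\|_1/2$. By (13),
$$\tfrac12Y'=\sum_j\pi_j\langle q_j,XV_j\rangle+\sum_j\pi_j\Gamma_j\frac{\langle V_j,v_j\rangle}{N}+\tfrac12\sum_j\pi_j'\|V_j\|^2+\zeta^\circ Y .$$
We bound the three sums in turn.

*The first sum* equals $-\|X\bar V\|^2-\langle\eta,X\bar V\rangle+\sum_j\pi_j\langle\rho_j,s_jXV_j\rangle$. If $z_{jk}\le0$, then
$$s_j(XV_j)_k=-|\eta_{jk}|-\beta_j-s_jf_k^\circ\le-|\eta_{jk}|+6\omega\vartheta .$$
Also $\rho_{jk}=|r_k|$ wherever $\eta_{jk}\ne0$. By (15), the first sum is thus at most $-\mathcal G+C\omega\bar\tau\sqrt{\mathcal D}$.

*For the second sum*, put $\Lambda=(N^2-(N^\circ)^2)/(2N)$. The identity $2\langle V_j,v_j\rangle=N^2-(N^\circ)^2-\beta_j^2+\|V_j\|^2$ gives
$$\langle V_j,v_j\rangle/N=\Lambda+O(n^{-0.4}\bar\tau),\qquad|\Lambda|\le\sqrt Y+O(n^{-0.4}\bar\tau).$$
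Expanding (12), we find
$$NA_j=-\langle X\bar V,f^\circ\rangle-\langle\eta,f^\circ\rangle+\langle\Delta,XV_j\rangle+s_j\beta_j\langle r,\mathbf 1\rangle+\langle r,\eta_j\rangle .$$
Every term after the first is $O(n^{0.04}\bar\tau(1+\sqrt{\mathcal D}))$. Also
$$B_j=-\zeta^\circ\Lambda+\langle e^\circ,V_j\rangle/N+O(n^{-0.4}).$$
Now use $\sum_j\pi_j\Gamma_j=\sum_j\pi_j(A_j+B_j)$ and $-\zeta^\circ\Lambda^2\le0$. The second sum is then at most an absolute multiple of $Y$, plus $n^{-1/3}\bar\tau(1+\sqrt{\mathcal D})$.

*The third sum* is at most $n^{-1/3}\bar\tau(1+\sqrt{\mathcal D})$, by Lemma 10(3).

Altogether, for an absolute constant $C_1$,
$$(Y/\bar\tau)'\le C_1Y/\bar\tau-2\mathcal G/\bar\tau+C\omega(1+\sqrt{\mathcal D}).$$
This fixes $c_1=\min(0.04,\,0.1/C_1)$. By (16), $\int_{\tau_0}^\tau\sqrt{\mathcal D}\lesssim R^2\tau$. Hence
$$Y/\bar\tau+\int_{\tau_0}^\tau\mathcal G/\bar\tau\lesssim R^{3/2}\tau e^{C_1\tau}\lesssim R^{1.7}\bar\tau .$$
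So $\|V_j\|\lesssim R^{0.85}\bar\tau$, and all the conditions have been improved.

Finally, $\|\Delta\|^2=\|P\Delta\|^2+\langle r,\mathbf 1\rangle^2/n$, which gives $\mathcal E\lesssim\mathcal G+\mathcal D/n$. Averaging over $[c_1\ln R-1,c_1\ln R]$ provides a time $\tau_1$ with $\mathcal E(\tau_1)\lesssim R^{1.7}$. ∎

### A.8 Final phase: proof of Lemma 5

Argue from $\tau_1$ as long as times are regular and $\|\Delta\|\le R$. These conditions hold strictly at $\tau_1$. We first show that, for some $c\in(0,0.1]$,
$$\mathcal E'\le-c\,\mathcal E-\mathcal D/4+CR^2\mathfrak e^2+CR^4\mathfrak e\,\mathbb 1_{\tau\ge\tau_2}.\tag{17}$$

**First step: $\tau_1\le\tau\le\tau_2$.** By Lemma 8(2), $\rho_{jk}<0$ forces $|\Delta_k|\ge\bar r/2$ and $|\rho_{jk}|\le|\Delta_k|$. So $\|(\rho_j)_-\|_1\le2\|\Delta\|^2/\bar r$. Since $\tau_1\ge\tau_*$, Lemmas 8(2) and 10(2) give
$$|\langle\rho_j,Kr^\circ\rangle|\le11\delta\bar r\|\rho_j\|_1\lesssim_*\delta\big(\bar r\sqrt{\mathcal D}+\mathcal D\big).$$
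For small $\delta$, this is at most $\mathcal D/4+CR^2\mathfrak e^2$. Lemma 8(2) also gives $\langle(f^\circ)',\eta\rangle\le\frac12\langle r^\circ,\eta\rangle\le0$. As $\zeta^\circ=o(1)$ and $\|\Delta\|^2\lesssim\mathcal D$, inequality (14) implies (17).

**Second step: $\tau\ge\tau_2$.** Now $\mathfrak e\le R^{-5}$, and $\|\eta_j\|\lesssim R$ by Lemma 10. We count the nonpositive entries of $z_j$. There are none if $\beta_j>3R$, so assume $\beta_j\le3R$.

All but $O(R^4)$ indices satisfy $|(Xv_j-y)_k|\le1/R$. Among those that do, $-s_jy_k\ge\beta_j+2/R$ implies $|\eta_{jk}|\ge1/R$, which can happen only $O(R^4)$ times. Lemma 6(3) then gives
$$n\bar\Phi(\beta_j-1/R)\lesssim n\bar\Phi(\beta_j+2/R)\lesssim R^4.$$
Among the same indices, $z_{jk}\le0$ implies $-s_jy_k\ge\beta_j-1/R$. By Lemma 6(3) again, $z_j$ has $O(R^4)$ nonpositive entries.

It follows that $\|\eta\|_1\lesssim R^3$ and $\|\rho_j\|_1\lesssim R^2\sqrt{\mathcal D}$. By Lemma 8(1),
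$$|\langle r^\circ,\eta\rangle|+|\langle(f^\circ)',\eta\rangle|\lesssim R^4\mathfrak e,\qquad|\langle\rho_j,Kr^\circ\rangle|\lesssim R^3\mathfrak e\sqrt{\mathcal D},$$
and (17) follows again from (14).

**Third step: integration.** In both ranges, $\frac12\|\Delta\|^2\le\mathcal E+CR^4\mathfrak e\,\mathbb 1_{\tau\ge\tau_2}$. Integrating (17) gives
$$e^{c(\tau-\tau_1)}\|\Delta\|^2+\int_{\tau_1}^\tau e^{c(s-\tau_1)}\mathcal D\,ds\lesssim R^{1.7}+R^2\mathfrak e(\tau_1)^2+1=o(R_1^2).$$
By Cauchy–Schwarz, $\int_{\tau_1}^\tau(\sqrt{\mathcal D}+R\mathfrak e)=o(R_1)$.

We now apply (13) and Lemma 10(3). Each $\pi_j$ varies by $o(1)$ and each $V_j$ by $o(R_1)$. Each $\beta_j$ decreases by at most $o(R_1)$ and remains $O(R^{2.5})$. The level $R\vartheta$ varies by $o(R_1)$. So none of the conditions is ever saturated, and the estimates hold for all $\tau$.

The derivatives in (13) are integrable, so the variables converge. The bounds on $\Delta$ and $r^\circ$ give $L\lesssim e^{-c\tau}$. Lemma 10(3) and the count of the second step apply to the limit as well. ∎

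### A.9 Proof of Theorem 1

Both signs occur with probability $1-2^{1-m}$. So the hypotheses of Lemmas 3 to 5 hold with probability at least $1-2^{1-m}-\varepsilon/2-o(1)$.

**Convergence.** Since $d\tau/dt=N\asymp\sqrt n\,\bar\tau$, the value $\tau=1$ is reached at a time $t\lesssim\ln(1/\lambda)/\sqrt n$. Afterwards, $\tau$ grows at a rate of order $\sqrt n$. Lemma 5 gives the first claim and the convergence of $\theta^t$. The reference stays in the range of $X^\top$ and $r^\circ\to0$, so $v^\circ\to v^\dagger$.

**Norm.** In the limit, $X\bar V=-\mu\mathbf 1-\eta$ and $\|\eta\|_1\lesssim R^3$. By Lemma 6(3), $\langle v^\dagger,\bar V\rangle=-\langle K^+y,\eta\rangle=O(R^4)$. Therefore
$$N^2=\|v^\dagger\|^2+2\langle v^\dagger,\bar V\rangle+\sum_j\pi_j(\|V_j\|^2+\beta_j^2)\le\|v^\dagger\|^2+CR^6 .$$
Since $\|v^\dagger\|^2\asymp n$, Proposition 1 below gives the second claim.

**Predictor.** The number of inactive samples is bounded in Lemma 5. For $x'=x-\bar x$,
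$$h_{\theta^\infty}(x')-\langle v^\dagger,x'\rangle=\langle\bar V,x'\rangle+\mu+\sum_j\pi_js_j\big(s_j\langle v_j,x'\rangle+\beta_j\big)_- .$$
With probability $1-o(1)$ we have $\|\bar x\|\le2/\sqrt n$. The first two terms then have mean square $O(R^2/n)$. Each $\langle v_j,x'\rangle$ is Gaussian with bounded mean and variance at most $1/4$, while $\beta_j\ge(1-o(1))R$. So the last term has mean square $o(1/n)$. This proves the approximation by the affine predictor.

The risk of that predictor is $\|v^\dagger-v^*\|^2/d+(\bar y-\langle v^\dagger,\bar x\rangle)^2$. The second term is $o(1)$, because the empirical means are independent of the centred sample.

For the first term, a rotation turns the centred sample into $n-1$ i.i.d. samples. The vector $v^*-v^\dagger$ is the projection of $v^*$ on $\ker X$, plus an orthogonal noise term. After division by $d$, the squared norm of the projection tends to $(1-\varsigma^2)(1-1/\gamma)$. That of the noise term has the law of $\varsigma^2\chi^2_{n-1}/\chi^2_{d-n+2}$, which tends to $\varsigma^2/(\gamma-1)$. ∎

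## B On the minimum norm problem

**Proposition 1.** *On the event of Lemma 6, $\mathrm{OPT}\ge(1-CR^4/n)\|v^\dagger\|$.*

*Proof.* Let $u$ be $K^+y$ rescaled to norm $\sqrt n$. Then $X^\top u$ is a positive multiple of $v^\dagger$, so $\langle u,y\rangle=\|X^\top u\|\|v^\dagger\|$. For any interpolating measure $\mathfrak m$, inequality (8) applied to $u$ and to $-u$ gives
$$\|X^\top u\|\|v^\dagger\|=\int\langle u,\sigma(Xw+b\mathbf 1)\rangle\,d\mathfrak m(w,b)\le\|\mathfrak m\|_{\mathrm{TV}}\Big(\|X^\top u\|+\frac{CR^4}{\sqrt n}\Big).$$
The claim follows because $\|X^\top u\|\ge\sqrt n/2$. ∎
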